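# The Sample Mean of Graphs as a Longest Average

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the characterization of the sample mean of graphs due to Jain and Obermayer. Completing one square yields a sharp lower bound on the cost function. Its equality case identifies the sample means with the longest averages of vector representations. Existence, the averaging formula and the Gram sum criterion follow at the same time.**

## I. Introduction

A sample mean of unlabeled graphs is a graph whose squared distances to the sample have the least possible sum. Jain and Obermayer [1] characterized it by three results. A sample mean exists (Proposition 3). Each of its vector representations is the average of optimally aligned representations of the sample (Theorem 3). An average represents a sample mean exactly when the averaged vectors have maximal Gram sum (Theorem 4).

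Jain [2] extended the averaging formula to local minima. The closest work, and the simplest treatment known to us, is by Mixon, Needham and Willey [3], who consider orthogonal group actions. They obtain the averaging formula from a lemma on minima of convex functions, and reach the Gram sum through pairwise distances. The underlying ideas are older. Least squares alignment to a centroid and its relation to pairwise agreement belong to generalized Procrustes analysis [4], [5], and averages of representatives in optimal position are used for mean shapes in [6].

This paper replaces the separate arguments for the three results by the equality case of a single inequality. The algebra is the classical Huygens–Steiner expansion. The resulting minimum value also appears in [1, Lemma 2] and, for the group $\{\pm I\}$, in [3, proof of Proposition 2.6]. Both evaluate the cost at an average, after a separate argument has shown that averages are the only candidates. Our contribution is to use the expansion at an arbitrary point, where it makes the other arguments unnecessary.

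## II. The basic idea

We first describe the argument informally.

Number the vertices of each sample graph in any way and average the weight matrices. This produces finitely many averages. For a fixed numbering, the cost of a candidate matrix is, up to a positive factor,

$$
\text{constant}-(\text{length of the average})^2+(\text{distance from candidate to average})^2 .
$$

The constant is the same for all numberings, because renumbering preserves lengths. So the cost is least exactly when the average is as long as possible and the candidate equals it.

For example, describe an undirected graph on three vertices by its three edge weights. Let the sample consist of a single edge $(1,0,0)$ and a path $(1,1,0)$. Up to renumbering, the averages are $(1,\frac12,0)$ and $(\frac12,\frac12,\frac12)$. The first is longer, so it represents the sample mean.

## III. $\mathcal T$-Spaces

This section recalls the setting of [1]. The proofs for this section and the next are in the appendix, and they rely on no cited result.

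Let $\mathcal X$ be a Euclidean space and $\mathcal T$ a finite group of linear isometries of $\mathcal X$. The *$\mathcal T$-space* $\mathcal X_{\mathcal T}$ consists of the orbits $[\boldsymbol x]=\{T\boldsymbol x:T\in\mathcal T\}$. The members of an orbit are its *vector representations*. The distance between two orbits is

$$
D_*(X,Y)=\min_{\boldsymbol x\in X,\ \boldsymbol y\in Y}\|\boldsymbol x-\boldsymbol y\| .
$$

This covers every group of permutation matrices acting on $\mathbb R^N$. For weighted graphs with at most $n$ vertices, $\mathcal X$ is the space of $(n\times n)$-matrices, smaller graphs are padded with zeros, and $\mathcal T$ permutes rows and columns simultaneously.

We need only two immediate consequences of the definitions.

*Proposition 1:* Let $\boldsymbol x\in\mathcal X$ and $Y\in\mathcal X_{\mathcal T}$. Then

1) all vectors in $Y$ have the same length, denoted by $\|Y\|_*$;
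2) $D_*([\boldsymbol x],Y)=\min_{\boldsymbol y\in Y}\|\boldsymbol x-\boldsymbol y\|$.

## IV. The sample mean of graphs

Fix $X_1,\dots,X_k\in\mathcal X_{\mathcal T}$, where $k\ge1$ and repetitions are allowed. A *sample mean* is a global minimizer on $\mathcal X_{\mathcal T}$ of

$$
F(X)=\sum_{i=1}^k D_*(X,X_i)^2 .
$$

A *matrix representation* of the sample is an element $\boldsymbol X=(\boldsymbol x_1\cdots\boldsymbol x_k)$ of the finite set $\mathcal D=X_1\times\dots\times X_k$. Its columns can be chosen independently, so Proposition 1 gives

$$
f(\boldsymbol x):=F([\boldsymbol x])=\min_{\boldsymbol X\in\mathcal D}\ \sum_{i=1}^k\|\boldsymbol x-\boldsymbol x_i\|^2 . \tag{1}
$$

We say that $\boldsymbol X$ is *aligned* with $\boldsymbol x$ if it attains this minimum. Equivalently, $\|\boldsymbol x-\boldsymbol x_i\|=D_*([\boldsymbol x],X_i)$ for every $i$, which is written $(\boldsymbol x,\boldsymbol x_i)\in\operatorname{supp}D_*([\boldsymbol x],X_i)$ in [1].

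The *average* and the *Gram sum* of $\boldsymbol X$ are

$$
\boldsymbol a(\boldsymbol X)=\frac1k\sum_{i=1}^k\boldsymbol x_i,
\qquad
\Gamma(\boldsymbol X)=\sum_{i,j=1}^k\langle\boldsymbol x_i,\boldsymbol x_j\rangle .
$$

Following [1], $\boldsymbol X$ is *conform* if its average represents a sample mean.

### A. Characterization by longest averages

Put

$$
c=\sum_{i=1}^k\|X_i\|_*^2,
\qquad
r=\max_{\boldsymbol X\in\mathcal D}\|\boldsymbol a(\boldsymbol X)\| .
$$

A *longest average* is a vector $\boldsymbol a(\boldsymbol X)$ of length $r$.

*Theorem 1:* The minimum of $f$ is $c-kr^2$, and it is attained exactly at the longest averages. A matrix representation is aligned with a longest average $\boldsymbol m$ if and only if its average is $\boldsymbol m$.

This contains Proposition 3, Theorem 3 and Theorem 4 of [1], which we list in that order.

*Corollary 1 (Jain and Obermayer):*

1) A sample mean exists.
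2) Let $\boldsymbol m$ be any vector representation of any sample mean. Some $\boldsymbol X\in\mathcal D$ is aligned with $\boldsymbol m$, and every such $\boldsymbol X$ satisfies $\boldsymbol m=\frac1k\sum_{i=1}^k\boldsymbol x_i$.
3) A matrix representation is conform if and only if it maximizes $\Gamma$ on $\mathcal D$.

Theorem 1 also shows that a conform matrix is aligned with its own average, which the proof of [1, Lemma 2] uses without justification. It further shows that all sample means have the same length. That fact is derived by minimizing along rays in [7, Appendix A] and [3, Lemma 2.5].

### B. Local minima and compact groups

The later versions of these results follow from the same expansion. The first is the averaging formula for local minima, [2, Theorem 3.1] and [3, Theorem 2.1]. It is not needed for Corollary 1.

*Proposition 2:* Let $M$ be a local minimizer of $F$ with respect to $D_*$, and let $\boldsymbol X$ be aligned with $\boldsymbol m\in M$. Then $\boldsymbol m=\boldsymbol a(\boldsymbol X)$.

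The second is the Gram sum criterion for compact groups [3, Theorem 4.1]. We use the finiteness of $\mathcal T$ only to attain extrema of continuous functions on orbits and their products. All our statements and proofs therefore hold unchanged for compact $\mathcal T$.

## V. Comparison with earlier proofs

Table I lists what each proof needs beyond Proposition 1. The *centroid theorem* is the fact that the average of finitely many vectors is the unique minimizer of the sum of squared distances to them.

TABLE I. INGREDIENTS OF THE PROOFS.

| Result | Jain and Obermayer [1] | Mixon, Needham and Willey [3] | This paper |
|---|---|---|---|
| Existence | Growth at infinity, Heine–Borel theorem | Interchange of minima, centroid theorem (proof of Theorem 2.3) | Equality in (2) |
| Averaging formula | Centroid theorem, realignment, contradiction | Lemma on convex functions, centroid theorem (Theorem 2.1) | Equality in (2) |
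| Gram sum criterion | Both previous results, a double sum computation, two contradictions | Averaging formula, pairwise distance identity, a further expansion (Theorems 3.9 and 4.1) | Equality in (2), $\Gamma=k^2\lVert\boldsymbol a\rVert^2$ |

For the averaging formula alone, the gain is slight. If one grants the centroid theorem and considers only global minima, the argument of [3] already shrinks to a few lines, and we do not claim to shorten those lines.

The simplification lies in the complete characterization. The usual algebraic proof of the centroid theorem is itself one completion of a square. Here that one step proves all three results, with no convexity lemma, realignment or pairwise distance identity.

## VI. Conclusion

The sample means of graphs are represented precisely by the longest averages of their weight matrices. This is the equality case of one elementary inequality, and it contains the full characterization of [1]. The computational problem is unaffected, since a longest average still has to be found among the vertex numberings.

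## Appendix

### A. $\mathcal T$-Spaces

*Proof of Proposition 1:* Every $T\in\mathcal T$ preserves lengths, which gives 1). For 2), note that $\|T\boldsymbol x-\boldsymbol y\|=\|\boldsymbol x-T^{-1}\boldsymbol y\|$ and $T^{-1}Y=Y$. ∎

### B. Proofs for Section IV

*Proof of Theorem 1:* For any $\boldsymbol x\in\mathcal X$ and any $\boldsymbol X\in\mathcal D$ with average $\boldsymbol a$,

$$
\begin{aligned}
\sum_{i=1}^k\|\boldsymbol x-\boldsymbol x_i\|^2
&=c-2k\langle\boldsymbol x,\boldsymbol a\rangle+k\|\boldsymbol x\|^2\\
&=c-k\|\boldsymbol a\|^2+k\|\boldsymbol x-\boldsymbol a\|^2\ \ge\ c-kr^2,
\end{aligned}
\tag{2}
$$

with equality if and only if $\|\boldsymbol a\|=r$ and $\boldsymbol x=\boldsymbol a$. By (1), it follows that $f(\boldsymbol x)\ge c-kr^2$, with equality exactly when $\boldsymbol x$ is a longest average. Longest averages exist because $\mathcal D$ is finite and nonempty. If $\boldsymbol x$ is one, then $\boldsymbol X$ is aligned with $\boldsymbol x$ exactly when equality holds in (2), that is, when $\boldsymbol a=\boldsymbol x$. ∎

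*Proof of Corollary 1:* The vector representations of sample means are the minimizers of $f$, and the minimum in (1) is always attained. So 1) and 2) restate parts of Theorem 1. By the same theorem, $\boldsymbol X$ is conform exactly when $\|\boldsymbol a(\boldsymbol X)\|$ is maximal. This is 3), because $\Gamma(\boldsymbol X)=\|\sum_i\boldsymbol x_i\|^2=k^2\|\boldsymbol a(\boldsymbol X)\|^2$. ∎

*Proof of Proposition 2:* As in [3, Lemma 2.2], we move along a segment. Put $\boldsymbol a=\boldsymbol a(\boldsymbol X)$ and $\boldsymbol m_t=\boldsymbol m+t(\boldsymbol a-\boldsymbol m)$ for $0<t<1$. By (1) and the identity in (2), applied at $\boldsymbol m_t$ and at $\boldsymbol m$,

$$
\begin{aligned}
f(\boldsymbol m_t)&\le c-k\|\boldsymbol a\|^2+k(1-t)^2\|\boldsymbol m-\boldsymbol a\|^2\\
&=f(\boldsymbol m)-kt(2-t)\|\boldsymbol m-\boldsymbol a\|^2 .
\end{aligned}
$$

Since $D_*([\boldsymbol m_t],M)\le t\|\boldsymbol a-\boldsymbol m\|$, local minimality gives $f(\boldsymbol m_t)\ge f(\boldsymbol m)$ for small $t$. Hence $\boldsymbol m=\boldsymbol a$. ∎
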